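\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,tabularx,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nuc}[1]{\Vert #1\Vert_*}
\newcommand{\op}[1]{\Vert #1\Vert_2}
\newcommand{\fro}[1]{\Vert #1\Vert_{\mathrm F}}
\newcommand{\Mi}{M_{\mathrm{init}}}
\DeclareMathOperator{\Pol}{P}

\title{A Matching Argument Gives the $\cO(\varepsilon^{-3})$ Complexity\\ of Muon under Shuffling}
\author{Claude}
\date{Autonomous unpublished manuscript}

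\begin{document}
\maketitle

\begin{abstract}
Muon moves a weight matrix along the polar factor of a running average of past gradients. Huang, Pu, and Johansson recently proved a convergence theorem for this method on smooth nonconvex finite sums whose components are visited in an arbitrary order in each epoch. The theorem implies an $\cO(\varepsilon^{-3})$ iteration complexity. Its proof controls the shuffling error through a variance inequality for subsets, a bound on prefix sums, and summation by parts. We replace all three by one observation about scalar weights: a visit to one component weighs no more than the visit to any other component in the next epoch. Hence the total weights of any two components differ by at most twice the weight of the newest gradient. This leads to a one-page proof of the full theorem, with the same assumptions and no loss in any constant. The proof also covers Nesterov momentum.
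\end{abstract}

\section{Introduction}\label{sec:intro}

Training a model with a weight matrix $W$ on $N$ fixed batches of data leads to the problem
\begin{equation}\label{eq:P}
    \min_{W\in\R^{m\times n}} f(W)=\frac1N\sum_{i=1}^N f_i(W).
\end{equation}
Muon~\cite{jordan} averages the component gradients it has seen, discounting each by a factor $\beta$ per iteration, and steps along the polar factor of the result. Data loaders usually supply the components by shuffling, so that each appears once per epoch. Random reshuffling, shuffle once, and the incremental gradient method are all of this type.

Huang, Pu, and Johansson~\cite[Theorem~3.1]{hpj} analyzed Muon for an arbitrary sequence of permutations. Their theorem consists of a one-step descent inequality and a bound on a weighted average of the gradient norms. With tuned parameters, it gives an $\varepsilon$-stationary point in $\cO(\varepsilon^{-3})$ iterations.

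The difficulty is that the gradients of one epoch enter the momentum buffer with different weights, so their sampling errors do not cancel. The proof in~\cite{hpj} reduces to the case of equal weights. It bounds the error of every subset of components, deduces a bound for every prefix of the run, and rewrites the discounted sum as a combination of prefix sums. This raises a question:
\begin{quote}
\centering
\emph{Is there a direct reason why the buffer treats all components almost equally?}
\end{quote}

There is one, and it appears when the buffer is grouped by component instead of by epoch. Fix two components, and match each visit to the first with the visit to the second in the next epoch. The later visit is at least as heavy, and at most two visits to the first component have no partner yet. So the buffer gives nearly the same total weight to every component. Table~\ref{tab:comparison} shows what this observation replaces.

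\begin{table}[htbp]
\centering
\small
\caption{The two proofs of Theorem~\ref{thm:main}. Lemma numbers in the middle column are those of~\cite{hpj}.}
\label{tab:comparison}
\smallskip
\begin{tabularx}{\linewidth}{@{}l>{\raggedright\arraybackslash}X>{\raggedright\arraybackslash}p{0.27\linewidth}@{}}
\toprule
 & Huang, Pu, and Johansson & This work\\
\midrule
Shuffling error & Variance inequality for subsets, prefix-sum bound, summation by parts, and a separate case $\beta=0$ (Lemmas A.3, A.4) & One matching of visits\\[2pt]
Polar map & Chain of Frobenius and nuclear norm estimates (Lemmas A.1, A.2) & One standard use of duality\\[2pt]
Drift and summation & Geometric series (Lemma A.5 and the final proof) & The same series\\
\bottomrule
\end{tabularx}
\end{table}

This paper makes two contributions.
\begin{itemize}[leftmargin=1.5em]
    \item \textbf{A simpler proof at full strength.} We derive both inequalities of~\cite[Theorem~3.1]{hpj} from a single counting lemma (Lemma~\ref{lem:match}). The ranges of the momentum coefficient, stepsizes, initial buffer, and permutations are unrestricted relative to that theorem. No result of~\cite{hpj} is used.
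    \item \textbf{Consequences.} We recover the complexity bound (Corollary~\ref{cor:complexity}) and convergence under strong growth (Corollary~\ref{cor:exact}), the latter for any initial buffer. Since the lemma needs only monotone weights, these results extend to Nesterov momentum (Remark~\ref{rem:nesterov}).
\end{itemize}
The counterexample for a fixed $\beta$ in~\cite[Theorem~3.2]{hpj} is a separate result, which we do not revisit.

\subsection{Related Work}

\textbf{Shuffling with momentum.}
The $\cO(\varepsilon^{-3})$ complexity of stochastic gradient descent under shuffling appears in~\cite{mishchenko,nguyen}. For Muon, the closest work is~\cite{hpj}, which contains the only earlier proof of Theorem~\ref{thm:main} that we know. Li, Tang, and Zou~\cite[Lemma~C.12]{ltz} bound the discounted sampling error at a frozen point for linear classification, using the fact that the errors of each epoch sum to zero. For Adam, Zhang et al.~\cite{zhang} compare the momentum with the full gradient in expectation through a combinatorial ``color-ball'' model. Comparing a monotone sequence with its own shift is an old device, familiar from the integral test. We claim only its use for this problem.

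\textbf{Normalized and spectral methods.}
Cutkosky and Mehta~\cite{cutkosky} analyze normalized momentum methods by bounding the loss of descent by the distance between the buffer and the gradient. Versions for Muon and for general norms appear in~\cite{kovalev,pethick,shen}. We follow this scheme, and Step~2 of our proof is the usual argument for linear minimization oracles. The three-part splitting of the normalized buffer's error and the geometric-series estimates follow~\cite{hpj}; they produce the particular terms in the statement.

\section{Problem Setting and Algorithm}\label{sec:setting}

We work in the setting of~\cite{hpj}, which we recall together with its immediate consequences.

\textbf{Notation.}
Set $r=\min\{m,n\}$. We write $\ip{\cdot}{\cdot}$ for the trace inner product, $\fro{\cdot}$ for its norm, $\op{\cdot}$ for the spectral norm, and $\nuc{\cdot}$ for the nuclear norm. Recall that
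\[
    |\ip{A}{B}|\le\nuc{A}\op{B},\qquad \fro{A}\le\nuc{A}\le\sqrt r\,\fro{A}\le r\op{A}.
\]
Empty sums are zero, and $0^0=1$.

\textbf{Polar map.}
If $M=U\Sigma V^\top$ is a compact singular value decomposition, put $\Pol(M)=UV^\top$, with $\Pol(0)=0$. Directly from the definition,
\begin{equation}\label{eq:polar}
    \op{\Pol(M)}\le1,\qquad \ip{M}{\Pol(M)}=\nuc{M}.
\end{equation}

\subsection{Assumptions}

\begin{assumption}\label{ass:smooth}
The components are differentiable, their gradients are $L$-Lipschitz in the Frobenius norm for some $L>0$, and $f^*:=\inf f$ is finite.
\end{assumption}

By the norm comparisons above, every $f_i$, and hence also $f$, satisfies
\begin{equation}\label{eq:lip}
    \nuc{\nabla f_i(W)-\nabla f_i(Z)}\le Lr\op{W-Z}.
\end{equation}

\begin{assumption}\label{ass:growth}
For some $D_0,D_1\ge0$ and all $W$, we have $\frac1N\sum_{i}\fro{\nabla f_i(W)}^2\le D_1\fro{\nabla f(W)}^2+D_0$.
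\end{assumption}

Put $\rho=\max\{0,D_1-1\}$, $\Gamma_0=N\sqrt{rD_0}$, and $\Gamma_1=N\sqrt{r\rho}$. The variance of the component gradients equals $\frac1N\sum_i\fro{\nabla f_i}^2-\fro{\nabla f}^2$, so the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:spread}
    \sum_{i=1}^N\nuc{\nabla f_i(W)-\nabla f(W)}
    \le N\sqrt{r\bigl(\rho\fro{\nabla f(W)}^2+D_0\bigr)}
    \le\Gamma_1\nuc{\nabla f(W)}+\Gamma_0.
\end{equation}

\subsection{Exact-polar Muon under shuffling}

Let $i_0,i_1,\ldots$ be any sequence in which each epoch $(i_{kN},\ldots,i_{kN+N-1})$, $k\ge0$, is a permutation of $\{1,\ldots,N\}$. We call time $s$ a \emph{visit} to component $i_s$. Given matrices $W_0$ and $M_{-1}=\Mi$, a coefficient $\beta\in[0,1)$, and stepsizes $\eta_t>0$, the method is
\begin{equation}\label{eq:muon}
    M_t=\beta M_{t-1}+(1-\beta)\nabla f_{i_t}(W_t),\qquad W_{t+1}=W_t-\eta_t\Pol(M_t).
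\end{equation}
We abbreviate
\[
    \gamma_t=\nuc{\nabla f(W_t)},\qquad H_t=\Gamma_1\gamma_t+\Gamma_0,\qquad \Delta_f=f(W_0)-f^*.
\]
Step $t$ has spectral norm at most $\eta_t$. Thus \eqref{eq:lip} and its integrated form give
\begin{equation}\label{eq:step}
    \gamma_{t+1}\le\gamma_t+Lr\eta_t,\qquad
    \bigl|f(W_{t+1})-f(W_t)+\eta_t\ip{\nabla f(W_t)}{\Pol(M_t)}\bigr|\le\frac{Lr}{2}\eta_t^2.
\end{equation}

\section{Main Results}\label{sec:results}

We state the convergence theorem, then its two corollaries and an extension. Every statement is deterministic and valid for any choice of the permutations. Appendix~\ref{app:proofs} contains the proofs.

\begin{theorem}[{cf.~\cite[Theorem~3.1]{hpj}}]\label{thm:main}
Under Assumptions~\ref{ass:smooth} and~\ref{ass:growth}, the iterates \eqref{eq:muon} satisfy, for all $t\ge0$,
\begin{equation}\label{eq:descent}
\begin{aligned}
    f(W_{t+1})&\le f(W_t)-\eta_t\left(1-\frac{2(1-\beta)\Gamma_1}{1-\beta^{t+1}}\right)\gamma_t
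    +\frac{2(1-\beta)\Gamma_0\eta_t}{1-\beta^{t+1}}\\
    &\quad+2Lr\eta_t\sum_{j=0}^{t-1}\beta^{t-j}\eta_j
    +\frac{2\eta_t\beta^{t+1}}{1-\beta^{t+1}}\nuc{\Mi}+\frac{Lr}{2}\eta_t^2.
\end{aligned}
\end{equation}
Suppose also that the stepsizes are nonincreasing and $\kappa:=1-2(1-\beta)\Gamma_1>0$. Then, for all $T\ge1$,
\begin{equation}\label{eq:sum}
\begin{aligned}
    \kappa\sum_{t=0}^{T-1}\eta_t\gamma_t
    &\le\Delta_f+2(1-\beta)\Gamma_0\sum_{t=0}^{T-1}\eta_t
    +Lr\left(\frac12+\frac{2\beta}{1-\beta}\right)\sum_{t=0}^{T-1}\eta_t^2\\
    &\quad+\frac{2\eta_0\beta\bigl[\nuc{\Mi}+(1-\beta)H_0\bigr]}{(1-\beta)^2}
    +\frac{2\Gamma_1Lr\eta_0^2\beta^2}{(1-\beta)^2}.
\end{aligned}
\end{equation}
\end{theorem}

Bounding $\nuc{\Mi}$ by $\sqrt r\,\fro{\Mi}$, and dividing \eqref{eq:sum} by $\kappa\sum_{t<T}\eta_t$, gives exactly inequalities (10) and (11) of~\cite{hpj}. The parameters chosen there yield the complexity bound.

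\begin{corollary}[{\cite[Corollary~3.1]{hpj}}]\label{cor:complexity}
Under Assumptions~\ref{ass:smooth} and~\ref{ass:growth}, let $\Mi=0$, $D_0>0$, and $A:=Lr\Delta_f>0$. Given $T\ge1$, set
\[
    \frac1{1-\beta}=1+4\Gamma_1+\left(\frac{2\Gamma_0^2T}{A}\right)^{1/3},\qquad
    \eta_t=\eta=\sqrt{\frac{\Delta_f(1-\beta)}{2LrT}}.
\]
Then $\frac1T\sum_{t<T}\gamma_t$ is at most an absolute constant times
\begin{equation}\label{eq:rate}
    \left(\frac{A\Gamma_0}{T}\right)^{1/3}+\sqrt{\frac{(1+\Gamma_1)A}{T}}
    +\frac{\Gamma_0^{2/3}H_0}{A^{1/3}T^{2/3}}+\frac{(1+\Gamma_1)H_0}{T}
    +\frac{\Gamma_1(1+\Gamma_1)^{3/2}\sqrt A}{T^{3/2}}.
\end{equation}
In particular, the average is at most $\varepsilon$ once $T$ exceeds an absolute constant times
\begin{equation}\label{eq:complexity}
    \frac{A\Gamma_0}{\varepsilon^3}+\frac{(1+\Gamma_1)A}{\varepsilon^2}
    +\frac{\Gamma_0H_0^{3/2}}{\sqrt A\,\varepsilon^{3/2}}+\frac{(1+\Gamma_1)H_0}{\varepsilon}
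    +\frac{\Gamma_1^{2/3}(1+\Gamma_1)A^{1/3}}{\varepsilon^{2/3}}.
\end{equation}
\end{corollary}

When $D_0=0$, the whole gradient sequence tends to zero. The case $\Mi=0$ of the next statement is~\cite[Corollary~3.2]{hpj}.

\begin{corollary}\label{cor:exact}
Under Assumptions~\ref{ass:smooth} and~\ref{ass:growth}, let $D_0=0$ and $2(1-\beta)\Gamma_1<1$. Take nonincreasing stepsizes with $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^2<\infty$. Then, for any $\Mi$, we have $\gamma_t\to0$, the values $f(W_t)$ converge to a finite limit, and all accumulation points of $\{W_t\}$ are stationary.
\end{corollary}

\begin{remark}\label{rem:nesterov}
Muon with Nesterov momentum~\cite{jordan} replaces $\Pol(M_t)$ in \eqref{eq:muon} by $\Pol(\widetilde M_t)$, where $\widetilde M_t=\beta M_t+(1-\beta)\nabla f_{i_t}(W_t)$. The theorem and both corollaries hold for this method with $\Gamma_0$ and $\Gamma_1$ doubled throughout.
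\end{remark}

\section{Conclusion}

The convergence theorem for Muon under shuffling rests on one property of the sampling order: any monotone weighting of the past gives all components nearly the same total weight. The matching that proves this also explains the role of $\beta$. A fair share of the buffer is $1/N$, while the imbalance after the initial transient is $\cO(1-\beta)$. The shares are therefore nearly fair whenever $N(1-\beta)$ is small.

\appendix
\section{Proofs of the Convergence Results}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}

Shuffling is used only in the following lemma.

\begin{lemma}\label{lem:match}
Let $0\le p_0\le\cdots\le p_t$ have sum one. Then, for every $W$,
\[
    \Bigl\Vert\sum_{s=0}^tp_s\nabla f_{i_s}(W)-\nabla f(W)\Bigr\Vert_*
    \le p_t\sum_{i=1}^N\nuc{\nabla f_i(W)-\nabla f(W)}.
\]
\end{lemma}

\begin{proof}
Let $w_i=\sum_{s\le t:\,i_s=i}p_s$ be the total weight of component $i$, and let $k$ be the epoch containing $t$. Fix components $i$ and $j$. Match the visit to $i$ in each epoch $\ell\le k-2$ with the visit to $j$ in epoch $\ell+1$. The partner comes later, but still before time $t$, so it weighs at least as much. At most two visits to $i$ are left over, each of weight at most $p_t$. Hence
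\[
    w_i\le w_j+2p_t\qquad\text{for all }i,j,
\]
and every $w_i$ lies within $p_t$ of $c:=p_t+\min_jw_j$. The matrices $Z_i=\nabla f_i(W)-\nabla f(W)$ sum to zero, so the matrix to be bounded is $\sum_iw_iZ_i=\sum_i(w_i-c)Z_i$. Apply the triangle inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $b_t=\beta^{t+1}/(1-\beta^{t+1})$ and $d_t=\sum_{j<t}\beta^{t-j}\eta_j$.

\emph{Step 1: The buffer tracks the gradient.}
Fix $t$ and let $G=\nabla f(W_t)$. Unrolling \eqref{eq:muon} gives
\[
    \widehat M:=\frac{M_t}{1-\beta^{t+1}}=b_t\Mi+\sum_{s=0}^tp_s\nabla f_{i_s}(W_s),\qquad
    p_s=\frac{(1-\beta)\beta^{t-s}}{1-\beta^{t+1}}.
\]
These weights are nondecreasing and sum to one. For $j<t$, their partial sums are $\sum_{s\le j}p_s=\beta^{t-j}\frac{1-\beta^{j+1}}{1-\beta^{t+1}}\le\beta^{t-j}$. By \eqref{eq:lip}, moving every evaluation point from $W_s$ to $W_t$ changes $\widehat M$ in nuclear norm by at most
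\[
    Lr\sum_{s\le j<t}p_s\eta_j\le Lr\,d_t,
\]
where the sum runs over both $s$ and $j$. Lemma~\ref{lem:match} and \eqref{eq:spread} at $W_t$ now give
\begin{equation}\label{eq:track}
    \nuc{\widehat M-G}\le e_t:=b_t\nuc{\Mi}+Lr\,d_t+\frac{1-\beta}{1-\beta^{t+1}}H_t.
\end{equation}

\emph{Step 2: Descent.}
By \eqref{eq:polar}, the matrix $D=\Pol(G)-\Pol(M_t)$ satisfies $\op{D}\le2$ and $\ip{M_t}{D}\le0$. Therefore
\[
    \gamma_t-\ip{G}{\Pol(M_t)}=\ip{G}{D}\le\ip{G-\widehat M}{D}\le2e_t.
\]
Inserting this in \eqref{eq:step} gives
\begin{equation}\label{eq:short}
    f(W_{t+1})\le f(W_t)-\eta_t\gamma_t+2\eta_te_t+\frac{Lr}{2}\eta_t^2,
\end{equation}
which is \eqref{eq:descent}.

\emph{Step 3: Summation.}
The coefficient of $H_t$ in $e_t$ is $(1-\beta)(1+b_t)$, and $b_t\le\beta^{t+1}/(1-\beta)$. Also $\eta_t\le\eta_0$, so $H_t\le H_0+\Gamma_1Lr\eta_0t$ by \eqref{eq:step}. Thus \eqref{eq:short} implies
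\[
\begin{aligned}
    \kappa\eta_t\gamma_t&\le f(W_t)-f(W_{t+1})+2(1-\beta)\Gamma_0\eta_t+Lr\Bigl(\frac{\eta_t^2}{2}+2\eta_td_t\Bigr)\\
    &\quad+2\eta_0\beta^{t+1}\Bigl(\frac{\nuc{\Mi}}{1-\beta}+H_0+\Gamma_1Lr\eta_0t\Bigr).
\end{aligned}
\]
Sum over $t<T$. Using $f(W_T)\ge f^*$ and
\[
    \eta_td_t\le\sum_{j<t}\beta^{t-j}\eta_j^2,\qquad
    \sum_{u\ge1}\beta^u=\frac{\beta}{1-\beta},\qquad
    \sum_{t\ge0}t\beta^{t+1}=\frac{\beta^2}{(1-\beta)^2},
\]
we obtain \eqref{eq:sum} term by term.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:complexity}}

Let $x=1/((1-\beta)T)$. Then $x=x_1+x_2$, where $x_1=(1+4\Gamma_1)/T$ and $x_2=(2\Gamma_0^2/(AT^2))^{1/3}$. The parameters satisfy $\kappa\ge1/2$ and $\Delta_f/(\eta T)=2Lr\eta/(1-\beta)=\sqrt{2Ax}$. Divide \eqref{eq:sum} by $\kappa\eta T$ and use $\frac12+\frac{2\beta}{1-\beta}\le\frac2{1-\beta}$ to get
\[
    \frac1T\sum_{t<T}\gamma_t\le4(1-\beta)\Gamma_0+4\sqrt{2Ax}+4H_0x+2\Gamma_1\sqrt{2A}\,x^{3/2}.
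\]
Here $(1-\beta)\Gamma_0\le\Gamma_0/(Tx_2)\le(A\Gamma_0/T)^{1/3}$. In the other three terms, use $x\le2\max\{x_1,x_2\}$. Up to absolute constants, $x_1$ produces the second, fourth, and fifth terms of \eqref{eq:rate}. Likewise, $x_2$ produces the first and third terms, together with $\Gamma_1\Gamma_0/T$, which is at most the fourth. This proves \eqref{eq:rate}. Solving for $T$ in each term gives \eqref{eq:complexity}.\qed

\subsection{Proof of Corollary~\ref{cor:exact}}

Since $\Gamma_0=0$, inequality \eqref{eq:sum} shows that $\sum_t\eta_t\gamma_t<\infty$. Hence $a_t:=\eta_t\gamma_t+Lr\eta_t^2/2$ is summable. By \eqref{eq:step},
\[
    |f(W_{t+1})-f(W_t)|\le a_t,\qquad \gamma_{t+1}^2\le\gamma_t^2+2Lr\,a_t.
\]
The first inequality shows that $f(W_t)$ converges. The second shows that the nonnegative sequence $\gamma_t^2+2Lr\sum_{s\ge t}a_s$ is nonincreasing, so $\gamma_t$ converges. Its limit is zero because $\sum_t\eta_t=\infty$ and $\sum_t\eta_t\gamma_t<\infty$. Continuity of $\nabla f$ gives the last claim.\qed

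\subsection{Proof of Remark~\ref{rem:nesterov}}

Unrolling the buffer gives $\widetilde M_t/(1-\beta^{t+2})=b_{t+1}\Mi+\sum_{s\le t}\tilde p_s\nabla f_{i_s}(W_s)$, where
\[
    \tilde p_s=\frac{(1-\beta)\beta^{t+1-s}}{1-\beta^{t+2}}\quad(s<t),\qquad
    \tilde p_t=\frac{1-\beta^2}{1-\beta^{t+2}}\le\frac{2(1-\beta)}{1-\beta^{t+1}}.
\]
These are the weights of Step~1 at time $t+1$ with the last two merged. So they are nondecreasing, sum to one, and satisfy $\sum_{s\le j}\tilde p_s\le\beta^{t-j}$ for $j<t$. Since $b_{t+1}\le b_t$, Step~1 proves \eqref{eq:track} for $\widehat M=\widetilde M_t/(1-\beta^{t+2})$, with $2H_t$ in place of $H_t$. The remaining arguments apply with $\widetilde M_t$, $2\Gamma_0$, and $2\Gamma_1$ in place of $M_t$, $\Gamma_0$, and $\Gamma_1$.\qed

\end{document}
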